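# The Number of Percentile Break-Points in Limiting Average Markov Control Against an Opponent

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Definitions

Filar, Krass and Ross [5], [6] judge a policy in a Markov Decision Process (MDP) by the probability, or *percentile*, with which its long-run average reward reaches a *target level*. Using the decomposition of Ross and Varadarajan [10], they show that the best percentile is a step function of the target. An MDP with $n$ states has at most $n$ break-points. Its whole trade-off between gain and risk therefore fits in a short table, with one pure policy for each entry.

We ask how long this table becomes when some states belong to an opponent. This model includes a controller who wants a guarantee against the worst of finitely many transition laws, chosen afresh at each stage.

The answer lies strictly between polynomial and exponential growth. With two actions per state, or polynomially many, the largest possible number of break-points is

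$$2^{\,n^{1/2+o(1)}}.$$

The same is true of the number of pure policies needed to serve all targets (see Theorems 2 and 3 and their Corollaries).

The earlier work on games that we know concerns one target at a time. Brázdil, Brožek and Etessami [1] obtain pure optimal policies for a threshold on the average reward, and Chatterjee and Ibsen-Jensen [4] study winning almost surely or with positive probability. Counting pure policies gives an exponential bound on the number of break-points. We know of no earlier subexponential upper bound or superpolynomial lower bound. The closest analogue is the count of $n^{\Theta(\log n)}$ break-points for parametric shortest paths, due to Gusfield [7] and Carstensen [2].

Several tools are borrowed. Grouping states of equal value is standard (e.g., see [3]). Our example imitates a successive-approximation analogue-to-digital converter. The upper bound combines an entropy decrement of the kind used in regularity lemmas [11] with a greedy encoding in the spirit of Kleitman and Winston [8].

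A *game of perfect information*, $\Gamma$, has a set $S$ of $n$ states, each owned by the controller or by the opponent. In state $s$ the owner picks an action $a$ from a finite set $A(s)$. We call $e=(s,a)$ a *move* at $s$, and write $N$ for the total number of moves. The move earns the controller a reward $r(e)$, and the next state is drawn from a probability vector $p_e$.

*Policies* may be randomized and may depend on the history. A policy is *pure* if it fixes one action in each state of its player. A pure policy *allows* the moves it selects and all moves of the other player. With $X_t$ and $A_t$ denoting the state and action at time $t$, put

$$R:=\liminf_{\tau\to\infty}\frac1\tau\sum_{t=1}^{\tau}r(X_t,A_t).$$

A pair of pure policies defines a Markov chain. On each of its recurrent classes the averages converge almost surely to a constant, the *gain* of the class.

## 2. Problems Relating to Break-Points

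Let $u$ and $w$ range over the policies of the controller and the opponent. The best percentile that can be guaranteed for the target $k$ is

$$\alpha_k(s):=\sup_u\inf_w P_{u,w}(R\ge k\mid X_1=s). \tag{2.1}$$

We regard $\alpha_k$ as a vector indexed by $S$, and call $k$ a *break-point* if $\alpha_l\ne\alpha_k$ for all $l>k$.

**Problem 1.** How large can the number $J(\Gamma)$ of break-points be?

**Problem 2.** Let $\Pi(\Gamma)$ be the least size of a set of pure policies that contains, for every $k$, a policy attaining (2.1) at all states. How large can $\Pi(\Gamma)$ be?

**Remark 1** Our upper bound counts the break-points of all initial states together, while our lower bound uses a single initial state. Both therefore apply also to the steps of the inverse function $k_\alpha$ of [5], the highest target achievable at percentile $\alpha$.

## 3. Preliminaries

The following theorem is essentially known (see [1]). We include a proof of the form we need, which permits real data.

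**Theorem 1** *For every $k$ there are pure policies $g_k$ of the controller and $h_k$ of the opponent such that, for all $s,u,w$,*

$$P_{g_k,w}(R\ge k\mid X_1=s)\ \ge\ \alpha_k(s)\ \ge\ P_{u,h_k}(R\ge k\mid X_1=s), \tag{3.1}$$

*and, for every move $e$ at $s$,*

$$p_e\cdot\alpha_k\ge\alpha_k(s)\ \text{ if } g_k \text{ allows } e,\qquad p_e\cdot\alpha_k\le\alpha_k(s)\ \text{ if } h_k \text{ allows } e. \tag{3.2}$$

*The map $k\mapsto\alpha_k$ is nonincreasing and left-continuous, and takes finitely many values.*

*Proof*: Fix a number $\kappa$ that is not one of the finitely many gains of pure pairs. For $\lambda>0$, Brouwer's theorem gives $x^\lambda\in[0,1]^S$ such that $x^\lambda(s)$ is the truncation to $[0,1]$ of

$$\operatorname{opt}_e\,[\lambda(r(e)-\kappa)+p_e\cdot x^\lambda].$$

Here opt is the maximum over the moves at $s$ if the controller owns $s$, and the minimum otherwise. Let $\lambda\to0$ along a sequence on which $x^\lambda\to x$ and the optimizing moves form a fixed pure pair $(g,h)$.

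For small $\lambda$ in this sequence, whenever $x(s)>0$ and $g$ allows the move $e$ at $s$, we have

$$x^\lambda(s)\le\lambda(r(e)-\kappa)+p_e\cdot x^\lambda. \tag{3.3}$$

Hence $x(s)\le p_e\cdot x$, which also holds when $x(s)=0$. Under $g$ and any $w$, the process $x(X_t)$ is thus a submartingale with finitely many values. It is eventually constant, and the constant is positive with probability at least $x(X_1)$. On that event, summing (3.3) along the play and applying the strong law for bounded martingale differences gives $R\ge\kappa$ almost surely. Symmetrically, $h$ ensures $R\le\kappa$ with probability at least $1-x(X_1)$.

Under $(g,h)$ we have $R\neq\kappa$ almost surely, so $x(s)=P_{g,h}(R\ge\kappa\mid X_1=s)$. Only finitely many triples $(x,g,h)$ can therefore occur. Choose a sequence $\kappa\uparrow k$ on which the triple is constant. Then $g$ ensures $R\ge k$ with probability at least $x(X_1)$, and $h$ ensures $R<k$ with probability at least $1-x(X_1)$. Thus $\alpha_k=x$, and (3.1) and (3.2) hold. The same policies show that $\alpha_{k'}=x$ for all $k'$ slightly below $k$. Monotonicity is clear. □

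We shall twice use the following consequence of (3.1). If $s$ lies in a recurrent class of $(g_k,h_l)$ with gain $v$, then

$$\alpha_k(s)>0\ \Rightarrow\ v\ge k,\qquad \alpha_l(s)<1\ \Rightarrow\ v<l. \tag{3.4}$$

## 4. Basic Results

We begin with a game that extracts the binary digits of the target.

**Theorem 2** *For every $\ell\ge1$ there is a game $\Gamma_\ell$ with $3\ell^2+2\ell+2$ states, at most two actions per state, transition probabilities in $\{0,\frac12,1\}$, and a state $U_\ell$ such that*

$$\alpha_k(U_\ell)=1-i2^{-\ell}\quad\text{for } i2^{-\ell}<k\le(i+1)2^{-\ell},\quad i=0,\dots,2^\ell-1.$$

*In particular, $J(\Gamma_\ell)\ge2^\ell$.*

*Proof*: Start with absorbing states $U_0$ and $V_0$, with rewards 1 and 0. Stage $j=1,\dots,\ell$ adds a state $Z_j$, which leads to $U_{j-1}$ or $V_{j-1}$ with equal probabilities. It also adds two loops. Each loop has a *low exit* and a *high exit*, and consists of the following parts in cyclic order.

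1. At the entry state the controller takes the low exit, or continues and earns $2j\cdot2^{-j}$.
2. At the next state the opponent takes the high exit or continues.
3. For $i=1,\dots,j-1$ in turn, the controller *collects* or *skips* item $i$. Collecting earns $2j\cdot2^{-i}$ and leads to a state where the opponent leaves for $Z_i$ or continues. Skipping leads to a state whose only action is to continue.

All other rewards are zero. A loop has $3j-1$ states, which gives the stated total. A full round takes $2j$ steps and has average reward

$$2^{-j}+\sum_{i\text{ collected}}2^{-i}. \tag{4.1}$$

The first loop has entry $U_j$, low exit $Z_j$ and high exit $U_{j-1}$. The second has entry $V_j$, low exit $V_{j-1}$ and high exit $Z_j$.

Fix $k\in(0,1]$ and let $k_j$ be the largest multiple of $2^{-j}$ strictly below $k$. Then $k_j=k_{j-1}+\delta_j2^{-j}$ with $\delta_j\in\{0,1\}$, and $\delta_j=0$ exactly when $k\le k_{j-1}+2^{-j}$. We prove by induction that

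$$\alpha_k(U_j)=1-k_j,\qquad\alpha_k(V_j)=1-k_j-2^{-j}. \tag{4.2}$$

This is clear for $j=0$. Suppose it holds for all indices below $j$. The intervals $[\alpha_k(V_i),\alpha_k(U_i)]$, $i<j$, are then nested. For $1\le i<j$, the number $\alpha_k(Z_i)$ is the upper end of the $i$th interval if $\delta_i=1$, and its lower end if $\delta_i=0$.

Take either loop of stage $j$, and let $c^-\le c^+$ be the values of $\alpha_k$ at its low and high exits. Both lie in the $(j-1)$st interval. Hence, for $i<j$,

$$\alpha_k(Z_i)\ge c^+\ \text{ if }\delta_i=1,\qquad \alpha_k(Z_i)\le c^-\ \text{ if }\delta_i=0.$$

Once play leaves the loop, each player can switch to the policy of Theorem 1. Since each can also take their own exit at the first opportunity, the value at the entry lies in $[c^-,c^+]$.

If $\delta_j=0$, let the controller never exit and collect exactly the items with $\delta_i=1$. Every departure has value at least $c^+$, and staying forever gives $R=k_{j-1}+2^{-j}\ge k$ by (4.1). The value at the entry is $c^+$.

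If $\delta_j=1$, let the opponent leave exactly when an item with $\delta_i=0$ is collected. Every departure has value at most $c^-$, and staying forever gives $R\le k_{j-1}+2^{-j}<k$. The value at the entry is $c^-$.

Both cases give (4.2). Finally, $\alpha_k=0$ for large $k$, so there are at least $2^\ell$ break-points. □

We now return to an arbitrary game and compare two targets. A *layer* of $k$ is a maximal set of states on which $\alpha_k$ is constant.

**Lemma 1** *Let $k<l$ and $\alpha_k\ne\alpha_l$. There are numbers $c>c'$ such that the set*

$$D(k,l):=\{s:\alpha_k(s)=c,\ \alpha_l(s)=c'\}$$

*has the following properties.*

*(a) Every probability vector $\pi$ with $\pi\cdot\alpha_k\ge c$ and $\pi\cdot\alpha_l\le c'$ is supported in $D(k,l)$.*

*(b) $D(k,l)$ contains a recurrent class of a pure pair with gain in $[k,l)$.*

*Proof*: Consider the finitely many points $(\alpha_k(s),\alpha_l(s))$. Choose $\theta>0$ so that the function $(x,y)\mapsto x-\theta y$ is maximized at just one of them, $(c,c')$. Taking $\theta$ close to 1 ensures $c>c'$. A vector $\pi$ as in (a) satisfies $\pi\cdot(\alpha_k-\theta\alpha_l)\ge c-\theta c'$, which proves (a).

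By (3.2) and (a), the set $D(k,l)$ is closed under $(g_k,h_l)$. It therefore contains a recurrent class, whose gain lies in $[k,l)$ by (3.4). □

We fix one such $D(k,l)$ for each pair. The next lemma plays $g_k$ against $h_l$ with the targets in the opposite order. A *rectangle* is a product of two sets of targets.

**Lemma 2** *For every state $s$ there are $2N$ rectangles, called $s$-rectangles, with the following properties.*

*(a) If $k>l$, $\alpha_k(s)>0$ and $\alpha_l(s)<1$, then $(k,l)$ lies in some $s$-rectangle.*

*(b) If $k<l$, $\alpha_k\neq\alpha_l$ and $s\in D(k,l)$, then $(k,l)$ lies in no $s$-rectangle.*

*Proof*: Each move $e$ of the game defines two rectangles. Both require

$$p_e\cdot\alpha_k\ge\alpha_k(s),\qquad p_e\cdot\alpha_l\le\alpha_l(s). \tag{4.3}$$

The first also requires that $p_e$ is not supported in the layer of $k$ containing $s$. The second requires the same for the layer of $l$ containing $s$. Part (b) follows from Lemma 1(a).

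For (a), let $C$ be the intersection of these two layers. If $C$ were closed under $(g_k,h_l)$, then (3.4) would give a gain $v$ with $k\le v<l$, which is impossible. So some move $e$ used by this pair at a state of $C$ can leave $C$. It satisfies (4.3) by (3.2), and $(k,l)$ lies in one of its two rectangles. □

## 5. The Upper Bound

**Theorem 3** *There is an absolute constant $c_0$ such that every game of perfect information with $n\ge2$ states and $N$ moves satisfies*

$$\log_N J(\Gamma)\le\sqrt n\;2^{\,c_0\sqrt{\log n}}.$$

The plan is as follows. Few gains come from recurrent classes with at most $\sqrt n$ states. Between those gains, every set $D(k,l)$ lies in large layers, and each target has at most $\sqrt n$ large layers. We then thin out the targets until no pair of layers can contain $D(k,l)$. Treating the pairs of layers one by one would discard too many targets, so we use entropy to dispose of most pairs together.

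By Lemma 1(b), $J(\Gamma)$ is at most the number of gains, which is at most $N^n$. We may therefore assume that $\beta:=\sqrt n>32$.

Choose one target for each of the $J(\Gamma)+1$ values of $\alpha_k$. The gain of a recurrent class is determined by the moves used in it, so classes with at most $\beta$ states produce at most $N^\beta$ gains. These cut the line into at most $N^\beta+1$ intervals, each cut point being assigned to the interval on its left. **We fix one interval, and "target" will now mean a chosen target in that interval.** By Lemma 1(b),

$$|D(k,l)|>\beta\quad\text{for all targets }k<l. \tag{5.1}$$

**Cells.** Call a layer *large* if it has more than $\beta$ states, and put $m:=\lfloor\sqrt n\rfloor$. Each target $k$ defines two labellings $\rho_k,\gamma_k:S\to\{0,\dots,m\}$.

- The labelling $\rho_k$ numbers the large layers with $\alpha_k>0$ as $1,2,\dots$ in increasing order of value.
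- The labelling $\gamma_k$ numbers the large layers with $\alpha_k<1$ as $1,2,\dots$ in decreasing order of value.

In each case all other states receive the label 0.

A *cell* is an element of $\{1,\dots,m\}^2$, and a *line* is a row or a column of cells. Cells are ordered coordinatewise. The *cell of* a pair $k<l$ is $(\rho_k(s),\gamma_l(s))$ for any $s\in D(k,l)$. Both labels are nonzero by (5.1) and Lemma 1. Applying Lemma 1(a) to the point mass at a state $z$ gives

$$(\rho_k(z),\gamma_l(z))\ge\text{the cell of }(k,l)\quad\Rightarrow\quad z\in D(k,l). \tag{5.2}$$

**Costs.** A *forecast* $\mu$ assigns to each state $s$ a probability vector $\mu(s,\cdot)$ on $\{0,\dots,m\}$. For a nonempty set $K$ of targets put

$$\Phi(K):=\min_\mu\max_{k\in K}\sum_{s}-\ln\mu(s,\rho_k(s)).$$

We call the sum the *loss* of $k$ under $\mu$. Define $\Psi$ in the same way from the labels $\gamma$. Both functions are monotone under inclusion and take values in $[0,n\ln(m+1)]$.

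**Ladders.** A *ladder* of length $b$ and width $M\ge1$ is a sequence of *blocks* $(K_1,L_1),\dots,(K_b,L_b)$. Each $K_a$ and each $L_a$ is a set of $M$ targets, and all targets in a block are smaller than all targets in the next block. The *cells of the ladder* are those of the pairs $k\in K_a$, $l\in L_{a'}$ with $a<a'$.

Write $K=\bigcup K_a$ and $L=\bigcup L_a$. For an integer $d\ge1$, we call the ladder a *$d$-ladder* if

(i) its cells can be covered by fewer than $d$ lines, and

(ii) all $K'\subseteq K$ and $L'\subseteq L$ with at least $M$ elements satisfy

$$\Phi(K')\ge\Phi(K)-d\beta/32,\qquad\Psi(L')\ge\Psi(L)-d\beta/32. \tag{5.3}$$

Let $B(d)\ge1$ be the greatest length of a $d$-ladder of any width. A 1-ladder has no cells, so $B(1)=1$.

**Lemma 3** *For integers $d\ge1$ and $q\ge2$,*

$$B(qd)\le\big(N^{16qd}B(d)\big)^{2q}.$$

*Proof*: Put

$$W:=N^{9qd},\qquad G:=2N^{6qd}B(d),\qquad T:=2WG.$$

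Then $2T\le N^{16qd}B(d)$. Suppose that a $qd$-ladder of width $M$ has length at least $(2T)^{2q}$. Fix fewer than $qd$ lines covering its cells, and let $\mathcal C$ be their union. We shall extract a $d$-ladder longer than $B(d)$, which is a contradiction.

*Step 1: stabilizing the costs.* Keep the first $(2T)^{2q}$ blocks, and repeat the following operation as long as possible.

Let $b$ be the current length and $K,L$ the current unions. Suppose that some $K'\subseteq K$ with $|K'|\ge Mb/T$ violates (5.3). Scanning from the left, merge consecutive blocks into runs, closing each run as soon as it contains at least $M$ elements of $K'$. A closed run contains fewer than $2M$ of them, and fewer than $M$ are left over. So there are at least $b/(2T)$ closed runs. In each of the first $b/(2T)$ runs keep $M$ elements of $K'$ and $M$ elements of $L$. These form the new ladder. A violation by some $L'\subseteq L$ with $|L'|\ge Mb/T$ is treated symmetrically.

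Each operation lowers $\Phi(K)$ or $\Psi(L)$ by more than $d\beta/32$, and raises neither. By property (ii) of the original $qd$-ladder, each kind of operation occurs fewer than $q$ times. The process therefore stops with a length $b$ divisible by $2T$.

Put $M':=Mb/T$. For the resulting $K$ and $L$,

$$\text{(5.3) holds for all subsets with at least }M'\text{ elements.} \tag{5.4}$$

Let $\mu$ and $\nu$ be forecasts attaining $\Phi(K)$ and $\Psi(L)$. For each cell put

$$S_{ij}:=\{s:\mu(s,i)\le\nu(s,j)\}.$$

Call $k\in K$ *armed* for $(i,j)$ if at least $\beta/2$ states in $S_{ij}$ have $\rho_k(s)=i$. Call $l\in L$ *armed* for $(i,j)$ if at least $\beta/2$ states outside $S_{ij}$ have $\gamma_l(s)=j$. By (5.1),

$$\text{if }k<l\text{ has cell }(i,j),\text{ then }k\text{ or }l\text{ is armed for }(i,j). \tag{5.5}$$

*Step 2: thinning within groups.* Cut the ladder into $G$ equal groups of consecutive blocks. In a given group, let $\hat L$ be the union of the sets $L_a$ in its first half, and $\hat K$ the union of the sets $K_a$ in its second half. Each has $WM'$ elements, and $k>l$ for all $(k,l)\in\hat K\times\hat L$.

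We now shrink these two sets. Throughout, $\hat\mu(s,i)$ is the fraction of the current $\hat K$ with $\rho_k(s)=i$, and $\hat\nu(s,j)$ is the fraction of the current $\hat L$ with $\gamma_l(s)=j$. Put $\eta:=N^{-3}$.

Go through the cells $(i,j)\in\mathcal C$ in nonincreasing order of $i+j$. Skip a cell if it lies below a cell already pinned, or shares a line with a cell already marked. Otherwise proceed as follows.

- Suppose some $s$ has $\hat\mu(s,i)\ge\eta$ and $\hat\nu(s,j)\ge\eta$. Keep only the $k$ with $\rho_k(s)=i$ and the $l$ with $\gamma_l(s)=j$. By Lemma 2(a), some $s$-rectangle contains at least a fraction $1/(2N)$ of the remaining pairs. Intersect $\hat K$ and $\hat L$ with its two sides, and call the cell *pinned*.

- Suppose there is no such $s$. For all $s$ simultaneously, delete the $k$ with $\rho_k(s)=i$ if $\hat\mu(s,i)<\eta$, and otherwise delete the $l$ with $\gamma_l(s)=j$. From now on,
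$$\hat\mu(s,i)\,\hat\nu(s,j)=0\quad\text{for all }s. \tag{5.6}$$
If at least a fraction $\eta$ of one of the two sets is now armed for $(i,j)$, keep only the armed elements of that set and call the cell *marked*. If not, delete the armed elements of both sets and call the cell *cleared*.

The pinned cells are pairwise incomparable, so no two share a line. No two marked cells share a line either. Hence there are fewer than $qd$ cells of each kind.

Pinning retains at least a fraction $\eta/(2N)$ of each set, and restricting to armed elements retains at least a fraction $\eta$. The other deletions together retain at least a fraction $1-m^2(n+1)\eta\ge\frac12$. The final sets therefore satisfy

$$|\hat K|,\ |\hat L|\ \ge\ \tfrac12\big(\tfrac12N^{-7}\big)^{qd}\,WM'\ \ge\ N^2M'. \tag{5.7}$$

*Step 3: few cells are marked.* Let $H$ be the average loss over the final $\hat K$ under the forecast $\hat\mu$. It is the sum of the entropies of the vectors $\hat\mu(s,\cdot)$, so $H+1\le N^2$. By Markov's inequality, at least a fraction $1/(H+1)$ of $\hat K$ has loss at most $H+1$. By (5.7) and (5.4), it follows that

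$$H+1\ge\Phi(K)-d\beta/32.$$

The average loss over $\hat K$ under $\mu$ is at most $\Phi(K)$. Since relative entropy dominates squared Hellinger distance,

$$\sum_{s,i}\Big(\sqrt{\hat\mu(s,i)}-\sqrt{\mu(s,i)}\Big)^2\le\sum_{s,i}\hat\mu(s,i)\ln\frac{\hat\mu(s,i)}{\mu(s,i)}\le\Phi(K)-H\le\frac{d\beta}{32}+1. \tag{5.8}$$

The same bound holds for $\hat\nu$ and $\nu$.

Let $(i,j)$ be marked, say with every element of $\hat K$ armed; the other case is symmetric. If $s\in S_{ij}$ and $\hat\mu(s,i)>0$, then $\hat\nu(s,j)=0$ by (5.6), and $\nu(s,j)\ge\mu(s,i)$. The inequality $(x-y)^2+y^2\ge x^2/2$ then gives

$$\Big(\sqrt{\hat\mu(s,i)}-\sqrt{\mu(s,i)}\Big)^2+\Big(\sqrt{\hat\nu(s,j)}-\sqrt{\nu(s,j)}\Big)^2\ge\frac{\hat\mu(s,i)}2 .$$

Summed over $S_{ij}$, the right side is at least $\beta/4$.

Distinct marked cells have distinct rows and distinct columns, so they use distinct terms of (5.8) and its counterpart. Their number is therefore at most $d/4+8/\beta<d/2$. Fewer than $d$ lines pass through marked cells.

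*Step 4: joining the groups.* The *record* of a group lists its marked cells and its pinned cells, together with the state and rectangle used for each pin. There are at most

$$(m^2+1)^{qd}(2Nnm^2+1)^{qd}\le N^{6qd}$$

possible records. Hence more than $B(d)$ groups share a record. Take $M'$ elements from the final $\hat K$ and from the final $\hat L$ of each of these groups. The result is a ladder of width $M'$, which satisfies (ii) by (5.4) and the monotonicity of $\Phi$ and $\Psi$.

Consider a cell of this ladder, arising from a pair $k<l$. It belongs to $\mathcal C$. Suppose it is below or equal to a pinned cell, pinned with the state $s$. Then $s\in D(k,l)$ by (5.2). But the two groups have the same record, so $(k,l)$ lies in the recorded $s$-rectangle. This contradicts Lemma 2(b).

If the cell also shared no line with a marked cell, it would have been cleared in both groups, contradicting (5.5). So it lies on a line through a marked cell, and (i) holds by Step 3. We have obtained a $d$-ladder longer than $B(d)$. □

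*Proof of Theorem 3*: Put $\lambda_j:=q^{-j}\log_NB(q^j)$. Then $\lambda_0=0$, and Lemma 3 gives $\lambda_j\le32q+2\lambda_{j-1}$. Hence $\lambda_j\le32q\,2^j$.

The blocks $(\{k\},\{k\})$, one for each target in our interval, form a ladder of width 1. Its cells lie in $m$ rows and its costs are at most $n\ln n$. It is therefore a $d$-ladder for every $d\ge d_0:=32\sqrt n\ln n$.

Take $q=2^{\lceil\sqrt{\log_2n}\rceil}$, and let $j$ be least with $q^j\ge d_0$. Then $q^j\le qd_0$ and $j=O(\sqrt{\log n})$. The interval contains at most $B(q^j)$ targets, and

$$\log_NB(q^j)\le32q^2\,2^jd_0=\sqrt n\;2^{O(\sqrt{\log n})}.$$

There are at most $N^{\sqrt n}+1$ intervals, and the theorem follows. □

Theorems 2 and 3 together answer Problem 1.

**Corollary 1** *Let $2\le a(n)\le2^{n^{o(1)}}$. Among games with $n$ states and at most $a(n)$ actions per state, the maximum of $J(\Gamma)$ is $2^{n^{1/2+o(1)}}$.*

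*Proof*: Theorem 3 gives the upper bound. For the lower bound, take the largest $\Gamma_\ell$ with at most $n$ states and pad it with absorbing states. Then $\ell=\sqrt{n/3}-O(1)$. □

Problem 2 has the same answer.

**Corollary 2** *Among the same games, the maximum of $\Pi(\Gamma)$ is $2^{n^{1/2+o(1)}}$.*

*Proof*: On an interval where $\alpha_k$ is constant, the policy of Theorem 1 for the right endpoint is optimal throughout. On the last, unbounded interval $\alpha_k=0$ and any policy will do. So $\Pi(\Gamma)\le J(\Gamma)+1$.

Conversely, fix a pure policy $g$ in $\Gamma_\ell$. By Theorem 1 the opponent has a pure best reply for each target. The percentile that $g$ guarantees from $U_\ell$ is therefore

$$1-\max_{h\text{ pure}}P_{g,h}(-R>-k\mid X_1=U_\ell).$$

The maximum is a one-sided limit of the percentile function of the opponent's MDP with rewards $-r$. By [5] it takes at most $n+1$ values. Hence $g$ is optimal on at most $n+1$ of the $2^\ell$ steps in Theorem 2, and $\Pi(\Gamma_\ell)\ge2^\ell/(n+1)$. □

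**Remark 2** For rational data, all gains are rationals of polynomial length. Bisection then produces the full gain-risk table with polynomially many single-target evaluations per break-point. Theorem 2 shows that no method can list the table in quasipolynomial time, although a quasipolynomial algorithm has recently been announced for the sign of the expected average reward [9]. The factor $2^{O(\sqrt{\log n})}$ in the exponent of Theorem 3 comes from the recursion in Lemma 3, and we do not know how much of it is necessary.
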